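# Agnostic System Identification When the Model Is Right Only Along One Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of a system is often accurate near good behavior and wrong elsewhere. Agnostic guarantees for model-based reinforcement learning ask for more. One model must also fit the exploration data and the learner's failures, and its error is multiplied by a coverage coefficient. We remove both requirements for deterministic models of an arbitrary stochastic system with a known initial distribution. Our algorithm competes with any covered policy in a class, up to $3/(1-\gamma)^3$ times the error of the best model *on that policy's own trajectories*. Coverage affects only the number of episodes, which is logarithmic in the number of models and policies. The guarantee extends to stochastic models whose errors can be checked one transition at a time, and a variant needs no exploration distribution. We prove that the horizon factor is optimal up to a logarithm. We also prove that the guarantee is unattainable without interaction, without the initial distribution, or for general stochastic models.

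## 1. Introduction

A simple model may describe a hovering helicopter well, while nothing in its class describes a tumbling one. We would like to learn to hover anyway. Ross and Bagnell (2012) gave a guarantee for model-based reinforcement learning (MBRL) that does not assume the real system is in the model class. Their version of DAgger alternates between fitting a model and running its optimal policy. Its excess cost over a policy $\pi'$ is asymptotically of order

$$c\cdot\frac{\bar\epsilon}{(1-\gamma)^2}.$$

Here $c$ measures how well an exploration distribution covers $\pi'$, and $\bar\epsilon$ is the error of the best model on all the data collected.

This bound does not settle the helicopter example. The data include the learner's crashes, so $\bar\epsilon$ can be large when some model is perfect in hover. It is also a property of the run, and not of the system and the class alone. Moreover, $c$ is often large, and the bound says nothing once $\bar\epsilon$ exceeds $1/c$, however many samples are taken.

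We show that both problems can be removed. Let $\epsilon$ be the error of the best model under the state-action distribution of $\pi'$ itself. After $N$ episodes, our algorithm has excess cost

$$\frac{3\,\epsilon}{(1-\gamma)^3}+O\!\left(\frac1{(1-\gamma)^2}\sqrt{\frac{c\log(\text{number of model-policy pairs})}{N}}\right).$$

The model may be arbitrary wherever $\pi'$ does not go. The system is only ever restarted from its initial distribution, and the exploration samples need no next states. The result applies to deterministic models under the classification loss of Ross and Bagnell, and more generally whenever prediction errors can be *audited*.

The idea is to score each model only on the states that it predicts for its own policy. Importance weighting would do this if we knew the density of the real data, but we know only the densities that the models predict. We therefore discard each trajectory after its first unpredicted transition. What remains is pointwise below the predicted density. No model can then be charged for more error than it makes on its own predicted trajectories, while the average charge still accounts for every failure of the executed policy.

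Section 2 gives notation and earlier work. Section 3 shows that batch methods and DAgger fall short of this guarantee, and Section 4 achieves it. Section 5 discusses its scope and Section 6 gives lower bounds. All proofs are in the supplementary material at the end.

## 2. Background and Notation

The real system is an MDP with states $S$, actions $A$ and unknown next-state distributions $T_x$, where $x=(s,a)$. The discount $\gamma$, the cost $C(x)\in[0,1]$ and the initial distribution $\mu$ are known. Put $H=1/(1-\gamma)^2$. For a measure $m$, write $m(f)=\sum_x m(x)f(x)$ and $|m|=m(1)$. We write sums throughout. On continuous spaces they become integrals, and ratios become Radon–Nikodym derivatives. Total variation distance is $\mathrm{TV}$.

An *episode* runs a policy $\pi$ from $\mu$ and stops after each transition with probability $1-\gamma$. Its last state-action pair has the discounted occupancy distribution $D_\pi$, and the total cost of $\pi$ is $J(\pi)=D_\pi(C)/(1-\gamma)$. The same quantities computed in a model $M$ are $D^M_\pi$ and $J^M(\pi)$. For an exploration distribution $\nu$, the coverage coefficient is $c^\pi_\nu=\sup_x D_\pi(x)/\nu(x)$.

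An *audit* for $M$ is a function $\alpha_M(x,s')\in[0,1]$ that the learner can evaluate on observed transitions and that satisfies

$$\alpha_M(x,s')\,T_x(s')\le M_x(s').$$

Its loss is $\ell_M(x)=1-\mathbb E_{s'\sim T_x}[\alpha_M(x,s')]$. There are two basic examples.

- **Deterministic models.** The indicator that $M$ predicted $s'$ is an audit for every real system. Then $\ell_M$ is the 0-1 loss, which equals $\mathrm{TV}(T_x,M_x)$.
- **Observed noise.** Suppose $s'=f(x)+\xi$, where $f$ is unknown and the noise $\xi$ is observed and has a known density. Then $T_x(s')$ can be evaluated, and $\min\{1,M_x(s')/T_x(s')\}$ is an audit with $\ell_M(x)=\mathrm{TV}(T_x,M_x)$.

The *local error* of $M$ along $\pi$ is $\epsilon(M,\pi)=D_\pi(\ell_M)$.

**Related Work:** Vemula et al. (2023) make the method of Ross and Bagnell cheaper and its loss value-aware. They still charge for error on both the learner's and the comparator's distributions. The bounds of Dann et al. (2026) for simulator learning involve error under adversarial policies, or a multiplicative coverage constant. Pessimistic batch methods (Uehara and Sun, 2022; Bhardwaj et al., 2023) need to cover only one policy, but they fit the model to all the exploration data. Li and Yang (2024) allow average misspecification, under every policy.

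The closest result on removing the factor $c$ is that of Amortila et al. (2024). They remove it for regression and value-based RL when some function is accurate at *every* point. We need accuracy only on average, under one distribution. Without a model, coverage alone does not make policy search tractable, even with resets (Krishnamurthy et al., 2025; Li, 2026).

Several of our tools are standard.

- Lemma 4.1 is a coupling form of the simulation lemma (Kearns and Singh, 2002).
- Turning a mixture of occupancies into a policy is classical (Puterman, 1994), and weighting paired models and controllers appears in Wolpert and Kawato (1998).
- Importance weighting against a mixture appears in Veach and Guibas (1995), Auer et al. (2002) and Papini et al. (2019). Our clipping is related to Neu (2015).
- Our lower bounds hide information in random state labels, as do Sekhari et al. (2021) and Krishnamurthy et al. (2025). Li (2026) also uses decoy states to cancel a signal.

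The new ingredients are the audited weighting against predicted occupancies, and the way the exploration samples pay for its variance.

## 3. The Limits of Batch Learning

Call a learner *batch* if it sees only independent transitions $(x,s')$ with $x\sim\nu$. It may process them in any way, so pessimistic methods are included.

### 3.1. Analysis

**Theorem 3.1.** *Fix an integer $c\ge8$ and a sample size $N$, and let $\epsilon=(1-\gamma)/c$. There are two deterministic models, two policies and a family of instances $(T,\nu)$ with the following properties. In each instance, one of the pairs $(M,\pi')$ has $c^{\pi'}_\nu\le c$ and $\epsilon(M,\pi')=0$. The same $M$ has error at most $\epsilon$ under $\nu$ and under every policy. Yet every batch learner has, on some instance,*

$$\mathbb E J(\hat\pi)-J(\pi')\ge\tfrac{\gamma}{3}\,cH\epsilon .$$

So every batch method pays the factor $c$, and zero local error does not help it.

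**Drawback of DAgger:** Interaction alone is not the remedy. Take a start state of cost $0$ with two actions, *risky* and *safe*, which lead to absorbing states of cost $0$ and $1/2$. Model $M_1$ is wrong only at one unreachable pair $u$. Model $M_2$ is wrong only in sending *risky* to an absorbing state of cost $1$. Let $\nu$ put mass $(1-\gamma)/c$ on *risky*, twice that on $u$, and the rest on the absorbing state of cost $0$.

Started from $M_2$, DAgger plays *safe*. Then $M_2$ has the smaller expected loss in every round, so the online learner can keep it with zero regret. The excess cost stays at $\gamma/(2(1-\gamma))$, although $M_1$ is exact on every reachable state. It was rejected for an error that its own policy never meets.

## 4. Audited No-Regret Methods for Agnostic MBRL

Let $\Theta$ be a finite set of *candidates* $\theta=(M_\theta,\pi_\theta)$, each an audited model with a stationary policy. We may take all pairs from a model class $\mathcal T$ and a policy class $\Pi$, or pair each model with the output of a planner. Write

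$$d_\theta=D^{M_\theta}_{\pi_\theta},\qquad \hat J_\theta=J^{M_\theta}(\pi_\theta),$$

and write $\alpha_\theta,\ell_\theta$ for the audit and its loss. Computing $d_\theta$ and $\hat J_\theta$ requires no data.

Given a distribution $p$ on $\Theta$, define

$$\bar d=\sum_\theta p_\theta d_\theta,\qquad w_\theta=\frac{d_\theta}{\bar d},\qquad \pi_p(a\mid s)=\frac{\bar d(s,a)}{\sum_b\bar d(s,b)},\qquad \alpha_p(x,s')=\sum_\theta p_\theta w_\theta(x)\,\alpha_\theta(x,s').$$

Where a denominator vanishes, $w_\theta=0$ and $\pi_p$ is arbitrary. At each state, $\pi_p$ follows the candidates that expected to be there.

> **Algorithm 1 (*Audit*).**
>
> **Input:** candidates $\Theta$, samples from $\nu$, coverage level $c\ge1$, number of rounds $N$, step size $\eta$.
>
> Start with $p$ uniform. For $n=1,\dots,N$:
>
> 1. Set $\pi_n=\pi_p$ and $\phi_\theta=\min\{1,\eta w_\theta\}$.
> 2. Run one episode of $\pi_n$. Let $(x,s')$ be its last transition, and let $I$ be the product of $\alpha_p$ over its earlier transitions.
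> 3. Charge each candidate $z_\theta=I\,\phi_\theta(x)\,(1-\alpha_\theta(x,s'))$.
> 4. Draw $\tilde x\sim\nu$ and set $L_n(\theta)=\eta\hat J_\theta/H+z_\theta+\eta\,d_\theta(\phi_\theta)-2c\eta\,\phi_\theta(\tilde x)$.
> 5. Multiply each $p_\theta$ by $e^{-L_n(\theta)}$ and normalize.
>
> **Return** the mixture $\bar\pi$, which follows a uniformly chosen $\pi_n$ for a whole trajectory.

The first two terms of $L_n$ are the predicted cost and the observed error. The third penalizes a candidate for relying on states that the current policy seldom tests. The fourth refunds that penalty to the extent that $\nu$ visits those states.

### 4.1. Analysis

We begin with one audited model $M$ and one policy $\pi$. Weight an episode of $\pi$ by the product of $\alpha_M$ over all transitions but the last. Let $\rho$ be the resulting measure of the last pair. We call it the *audited occupancy*.

**Lemma 4.1.** *Pointwise, $\rho\le D_\pi$ and $\rho\le D^M_\pi$. Moreover*

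$$1-|\rho|=\frac{\gamma}{1-\gamma}\rho(\ell_M),\qquad |J(\pi)-J^M(\pi)|\le\gamma H\rho(\ell_M).$$

The next lemma applies this to the mixture. Its first inequality says that the weighted errors account for the real cost. Its second says that no candidate is overcharged, however wrong the others are.

**Lemma 4.2.** *Let $\rho$ be the audited occupancy of $\pi_p$ under $\alpha_p$. Then*

$$J(\pi_p)\le\sum_\theta p_\theta\big[\hat J_\theta+H\rho(w_\theta\ell_\theta)\big],\qquad\text{and}\qquad \rho\,w_\theta\le d_\theta\ \text{ for every }\theta .$$

Fix $\delta\in(0,1)$ and put $\Lambda=2\log(2|\Theta|/\delta)$. For Algorithm 1 we assume $N\ge c\Lambda$ and set $\eta=\sqrt{\Lambda/(6cN)}$.

**Lemma 4.3.** *With probability at least $1-\delta$, for all $\theta$,*

$$J(\bar\pi)\le\frac1N\sum_{n=1}^N R_n(\theta)+5H\sqrt{c\Lambda/N},$$

*where $R_n(\theta)=\hat J_\theta+H\big[2d_\theta(\ell_\theta)+d_\theta(\phi_\theta)-c\,\nu(\phi_\theta)\big]$ is evaluated in round $n$. This remains true if the policies $\pi_\theta$ change between rounds as a function of the past.*

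This gives the main theorem.

**Theorem 4.1.** *With probability at least $1-\delta$, for every $(M,\pi')\in\Theta$ with $c^{\pi'}_\nu\le c$,*

$$J(\bar\pi)\le J(\pi')+\frac{3H}{1-\gamma}\,\epsilon(M,\pi')+5H\sqrt{\frac{c\Lambda}{N}} .$$

The algorithm does not need to know $\epsilon(M,\pi')$. Nothing is assumed about the error of $M$ under $\nu$ or under the learner's policies. In the examples of Section 3, the excess cost tends to zero.

**Competing with All Policies:** DAgger needs no policy class. We can also do without one, if we measure error by $\epsilon_{\max}(M)=\sup_\pi\epsilon(M,\pi)$. Let $A$ be finite and use one candidate per model, starting with the uniform policy. After each round, compute in $M$ the action values $Q$ of its current policy $\pi_M$ for the cost $C+\phi_M/(1-\gamma)$. Then update

$$\pi_M(a\mid s)\propto\pi_M(a\mid s)\,e^{-\beta Q(s,a)},\qquad \beta=H^{-1}\sqrt{2\log|A|/N}.$$

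**Corollary 4.1.** *With probability at least $1-\delta$, for every stationary policy $\pi'$ with $c^{\pi'}_\nu\le c$,*

$$J(\bar\pi)\le J(\pi')+\frac{3H}{1-\gamma}\min_{M\in\mathcal T}\epsilon_{\max}(M)+5H\sqrt{\frac{c\Lambda}{N}}+\frac{H}{1-\gamma}\sqrt{\frac{2\log|A|}{N}} .$$

**Stochastic Models with Retries:** Suppose the learner can redraw the next state at any pair $x$ it visits, as in a simulator with checkpoints. Suppose also that the redraws yield a distribution $\hat T_x$ with $\mathbb E\,\mathrm{TV}(\hat T_x,T_x)\le\zeta$. Run Algorithm 1 with $\min\{1,M_x(s')/\hat T_x(s')\}$ in place of the audit.

**Corollary 4.2.** *If $\zeta\le(1-\gamma)\Lambda/(120N)$, then Theorem 4.1 holds for arbitrary stochastic models, with $\ell_M(x)=\mathrm{TV}(T_x,M_x)$ and with $6$ in place of $5$.*

For example, let $T_x=\mathcal N(f(x),\Sigma)$ on $\mathbb R^d$ with $\Sigma$ known and $f$ arbitrary. Averaging $\lceil d/(4\zeta^2)\rceil$ redraws suffices. A model $\mathcal N(\hat f(x),\Sigma)$ then has local error at most $\frac12\mathbb E_{x\sim D_{\pi'}}\|f(x)-\hat f(x)\|_{\Sigma^{-1}}$. So a linear model of a nonlinear system only has to predict well along one good controller.

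**Learning without an Exploration Distribution:** Suppose that *some* distribution $\nu$, unknown to the learner, has $c^{\pi_\theta}_\nu\le c$ for all $\theta$. This is the coverability condition of Xie et al. (2023). Change Algorithm 1 as follows. In each round, draw $\theta'\sim p$, run $\pi_n=\pi_{\theta'}$, and compute $I$ with $\alpha_{\theta'}$. Use

$$L_n(\theta)=\lambda\hat J_\theta+z_\theta,\qquad \eta=\sqrt{2\Lambda/(cN)},\qquad \lambda=\eta(1-\gamma)^3/8 .$$

Let $\bar\pi$ follow a policy drawn from the average of the $N$ distributions $p$.

**Theorem 4.2.** *With probability at least $1-\delta$, for every $(M,\pi')\in\Theta$,*

$$J(\bar\pi)\le J(\pi')+17H^2\,\epsilon(M,\pi')+12H^{3/2}\sqrt{c\Lambda/N}.$$

This is ordinary online RL, with no exploration data and no additional resets. One model that is right along the comparator makes policy search under coverability tractable.

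## 5. Discussion

When DAgger fails, its guarantee lets us conclude that no model fits the collected data. When *Audit* fails to match a covered policy in its class, we learn more: no candidate model fits even that policy's own trajectories. Local error is at most $c\,\nu(\ell_M)$, so our approximation term never exceeds DAgger's by more than a factor $O(1/(\gamma(1-\gamma)))$. It can be zero when DAgger's bound is vacuous.

Our guarantees are statistical. The algorithm enumerates $\Theta$ and evaluates predicted occupancies, whereas DAgger needs only a learner and a planner. We do not give an oracle-efficient version. We also do not know whether the extra horizon factor in Theorem 4.2 is needed, or whether Gaussian systems can be handled without observed noise or retries.

## 6. Lower Bounds on Lock Domains

Theorem 3.1 showed that interaction is necessary. We now show the same for the horizon factor, the known initial distribution and the audit. Assume $\gamma\ge1/2$. The bounds apply to randomized learners that may output any policy. Each family of systems may depend on the sample budget $N$, and each bound holds on some system in the family.

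**Horizon:** A model may be wrong on a small fraction of the comparator's trajectories, but wrong on them repeatedly. This is hard to tell apart from errors that are spread over all trajectories.

**Theorem 6.1.** *Let $k\ge1$ be an integer with $m=\lfloor\gamma/(k(1-\gamma))\rfloor\ge32$, and let $\epsilon=8k(1-\gamma)^2$. There are a single deterministic model $M$, a class with $\log|\Pi|\le1/(1-\gamma)$, known $\mu$ and $\nu$, and a family of systems, each having some $\pi'\in\Pi$ with $c^{\pi'}_\nu\le8$ and $\epsilon(M,\pi')\le\epsilon$. Any learner that uses $N$ rollouts from $\mu$ or $\nu$, with $N+1\le2^k/(16m)$, has*

$$\mathbb EJ(\hat\pi)-J(\pi')\ge\frac1{128k}\cdot\frac{H\epsilon}{1-\gamma}.$$

Take $k$ to be a large multiple of $\log(1/(1-\gamma))$. Then no learner with polynomial sample complexity improves the approximation factor of Theorem 4.1 by more than a logarithm.

**Initial Distribution:** Samples from $\mu$ cannot replace knowledge of $\mu$.

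**Theorem 6.2.** *Let $2\le\tau\le\gamma/(1-\gamma)$ be an integer. There are a single deterministic model $M$, a class of $2^\tau$ policies, and a family of instances $(\mu,T,\nu)$, each having some $\pi'$ in the class with $c^{\pi'}_\nu\le8$ and $\epsilon(M,\pi')=0$. Any learner that is not told $\mu$, and uses $N<2^{\tau-2}$ episodes or transitions from $\nu$, has expected excess cost at least $1/(8(1-\gamma))$.*

**Audits:** A real system can depart from a stochastic model in ways that no observed transition reveals. The factor $c$ then returns, even when one model is accurate under every policy.

**Theorem 6.3.** *Let $r\ge1$ and $3\le k\le\gamma/(1-\gamma)$ be integers. Put $c=2^{r+3}$ and $\epsilon=8k^2(1-\gamma)/c$. There are $2^k$ stochastic models and a family of systems with a known start state, such that in each system:*

1. *the occupancy $\nu$ of the uniformly random policy has $c^\pi_\nu\le c$ for every $\pi$;*
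2. *one model $M$ has $\mathbb E_{x\sim D_\pi}\mathrm{TV}(T_x,M_x)\le\epsilon$ for every $\pi$.*

*Any learner that uses $N<2^{k-3}$ rollouts has expected excess cost at least $cH\epsilon/(128k^2)$.*

For general stochastic models, the factor $cH$ of Ross and Bagnell is therefore optimal up to a squared logarithm of the sample budget.

## 7. Conclusion

When prediction errors can be audited, a model class only has to describe one good policy's behavior. Coverage determines how long learning takes, and does not affect the approximation error. The horizon factor in this guarantee is nearly optimal. When errors cannot be audited, the coverage factor in the original analysis of agnostic system identification cannot be removed in general.

# Supplementary Material

## A. Proofs of the Upper Bounds

We use $e^{-t}\le1-t+t^2/2$ for $t\ge0$. For $t\in[0,1]$ we also use $e^{-t}\le1-t/2$ and $e^t\le1+2t$. The symbol $\mathbb E_n$ denotes expectation given the rounds before $n$.

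### A.1. Proof of Lemma 4.1

The measure $\rho$ is the increasing limit of the iterates, started at $0$, of the map

$$m\ \mapsto\ \Big((s,a)\mapsto\pi(a\mid s)\Big[(1-\gamma)\mu(s)+\gamma\sum_x m(x)\,\alpha_M(x,s)T_x(s)\Big]\Big).$$

Replacing the kernel $\alpha_MT$ by $T$ or by $M$ can only increase this monotone map. The resulting maps have fixed points $D_\pi$ and $D^M_\pi$. By induction, both dominate every iterate, and hence $\rho$.

Summing the fixed-point equation for $\rho$ gives $|\rho|=1-\gamma+\gamma(|\rho|-\rho(\ell_M))$, which is the stated identity. Two distributions that dominate $\rho$ are within $1-|\rho|$ in total variation. Since $C\in[0,1]$, the cost bound follows. ∎

Write $\epsilon=\epsilon(M,\pi)$, so that $\rho(\ell_M)\le\epsilon$. For any $\phi$ with values in $[0,1]$, the lemma gives $D^M_\pi(\phi)\le\rho(\phi)+1-|\rho|$. Hence

$$J^M(\pi)\le J(\pi)+\gamma H\epsilon,\qquad D^M_\pi(\ell_M)\le\frac{\epsilon}{1-\gamma},\qquad D^M_\pi(\phi)-c^\pi_\nu\,\nu(\phi)\le\frac{\gamma\epsilon}{1-\gamma}.\tag{1}$$

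### A.2. Proof of Lemma 4.2

Define a model by $M^p_x=\sum_\theta p_\theta w_\theta(x)M_{\theta,x}$ where $\bar d(x)>0$, and arbitrarily elsewhere. Then $\alpha_p$ is an audit for $M^p$. On the support of $\bar d$, its loss is $\sum_\theta p_\theta w_\theta\ell_\theta$.

Averaging the flow equations of the $d_\theta$ gives

$$\sum_a\bar d(s,a)=(1-\gamma)\mu(s)+\gamma\sum_x\sum_\theta p_\theta d_\theta(x)M_{\theta,x}(s)=(1-\gamma)\mu(s)+\gamma\sum_x\bar d(x)M^p_x(s).$$

So $\bar d$ solves the flow equation of $\pi_p$ in $M^p$. That equation is a contraction in $L_1$, so $D^{M^p}_{\pi_p}=\bar d$ and $J^{M^p}(\pi_p)=\sum_\theta p_\theta\hat J_\theta$.

Lemma 4.1 now gives the cost bound. It also gives $\rho\le\bar d$, so $\rho w_\theta\le d_\theta$. ∎

### A.3. Proof of Lemma 4.3

We first record a fact about exponential weights. Let $Z_n=\sum_\theta p_\theta e^{-L_n(\theta)}$, with $p$ the distribution used in round $n$.

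**Fact.** *Suppose $u_n$ and $v_n(\theta)$ are determined before round $n$, with $\mathbb E_nZ_n\le e^{-u_n}$ and $\mathbb E_ne^{L_n(\theta)}\le e^{v_n(\theta)}$. Then with probability at least $1-\delta$, for all $\theta$,*

$$\sum_nu_n\le\sum_nv_n(\theta)+\Lambda .$$

Indeed, $\prod_nZ_ne^{u_n}$ and each $\prod_ne^{L_n(\theta)-v_n(\theta)}$ have expectation at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ the first is at most $2/\delta$ and all the others are at most $2|\Theta|/\delta$. Combine these with $\prod_nZ_n\ge|\Theta|^{-1}e^{-\sum_nL_n(\theta)}$.

Now fix a round, and let $\rho$ be as in Lemma 4.2. We have $2c\eta\le1$ and $z_\theta\in[0,1]$. The sample $\tilde x$ is independent of the episode, and

$$\mathbb E_nz_\theta=\rho(\phi_\theta\ell_\theta),\qquad \mathbb E_nz_\theta^2\le\rho(\phi_\theta^2\ell_\theta).$$

*Bounding $Z_n$.* Checking the cases $\eta w_\theta\le1$ and $\eta w_\theta>1$ shows that $\phi_\theta-\phi_\theta^2/2\ge\eta w_\theta(1-\phi_\theta)$. With $\rho w_\theta\le d_\theta$, this gives

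$$\log\mathbb E_ne^{-z_\theta}\le-\rho\big((\phi_\theta-\phi_\theta^2/2)\ell_\theta\big)\le-\eta\rho(w_\theta\ell_\theta)+\eta\,d_\theta(\phi_\theta).$$

The last term cancels the penalty in $L_n$. Put $b_\theta=\hat J_\theta/H+\rho(w_\theta\ell_\theta)\in[0,2]$. Then

$$\mathbb E_ne^{-L_n(\theta)}\le e^{-\eta b_\theta}\big(1+4c\eta\,\nu(\phi_\theta)\big)\le1-\eta b_\theta+2\eta^2+4c\eta\,\nu(\phi_\theta).$$

At every pair, $\sum_\theta p_\theta\phi_\theta\le\eta\sum_\theta p_\theta w_\theta\le\eta$. By Lemma 4.2, $\sum_\theta p_\theta b_\theta\ge J(\pi_n)/H$. Therefore

$$\mathbb E_nZ_n\le1-\eta J(\pi_n)/H+6c\eta^2.\tag{2}$$

*Bounding one candidate.* We have

$$\mathbb E_ne^{z_\theta}\le1+2\rho(\phi_\theta\ell_\theta)\le1+2\eta\,d_\theta(\ell_\theta),\qquad \mathbb E_ne^{-2c\eta\phi_\theta(\tilde x)}\le1-c\eta\,\nu(\phi_\theta).$$

Hence

$$\log\mathbb E_ne^{L_n(\theta)}\le\eta R_n(\theta)/H.\tag{3}$$

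Apply the Fact with $u_n=\eta J(\pi_n)/H-6c\eta^2$ and $v_n=\eta R_n/H$. This gives

$$J(\bar\pi)\le\frac1N\sum_nR_n(\theta)+H\Big(6c\eta+\frac{\Lambda}{\eta N}\Big).$$

The last term equals $2\sqrt6\,H\sqrt{c\Lambda/N}$, and $2\sqrt6<5$. Inequalities (2) and (3) involve only the current round, so the candidates' policies may change between rounds. ∎

### A.4. Proof of Theorem 4.1

For $\theta=(M,\pi')$ and $\epsilon=\epsilon(M,\pi')$, the inequalities (1) give in every round

$$R_n(\theta)\le J(\pi')+H\epsilon\Big(\gamma+\frac{2+\gamma}{1-\gamma}\Big)=J(\pi')+H\epsilon\,\frac{3-(1-\gamma)^2}{1-\gamma}.$$

Apply Lemma 4.3. ∎

### A.5. Proof of Corollary 4.1

We use the argument of Even-Dar et al. (2009). Fix $M$. Let $\pi_{M,n}$, $\phi_n$ and $Q_n$ be its policy, clipped weight and action values in round $n$. In $M$, the total cost of a policy $\pi$ under $C+\phi_n/(1-\gamma)$ is

$$G_n(\pi)=J^M(\pi)+HD^M_\pi(\phi_n),$$

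and $Q_n\in[0,2H]$. The performance difference identity (Kakade and Langford, 2002) states that

$$G_n(\pi_{M,n})-G_n(\pi')=\frac1{1-\gamma}\,\mathbb E_{s\sim D^M_{\pi'}}\sum_a\big(\pi_{M,n}(a\mid s)-\pi'(a\mid s)\big)Q_n(s,a).$$

On any sequence of losses in $[0,2H]$, exponential weights with rate $\beta$ has regret at most $H\sqrt{2N\log|A|}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Applying this at each state gives

$$\frac1N\sum_n\big[G_n(\pi_{M,n})-G_n(\pi')\big]\le\frac H{1-\gamma}\sqrt{2\log|A|/N}.$$

Write $\epsilon=\epsilon_{\max}(M)$. By (1),

$$R_n(M)\le G_n(\pi_{M,n})-cH\nu(\phi_n)+\frac{2H\epsilon}{1-\gamma},\qquad G_n(\pi')-cH\nu(\phi_n)\le J(\pi')+\gamma H\epsilon+\frac{\gamma H\epsilon}{1-\gamma}.$$

Add these bounds, simplify as in A.4, and apply Lemma 4.3. ∎

### A.6. Proof of Corollary 4.2

Let $\alpha=\min\{1,M_x/T_x\}$ and $\hat\alpha=\min\{1,M_x/\hat T_x\}$, each equal to $1$ where its denominator vanishes. Since $T_x\alpha=\min\{T_x,M_x\}$ and $\hat T_x\hat\alpha=\min\{\hat T_x,M_x\}$,

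$$\sum_{s'}T_x|\alpha-\hat\alpha|\le\sum_{s'}|T_x\alpha-\hat T_x\hat\alpha|+\sum_{s'}|T_x-\hat T_x|\le4\,\mathrm{TV}(T_x,\hat T_x).$$

The redraws are independent of the episode's own next state. So each audit, or mixture of audits, changes by at most $4\zeta$ in expectation.

The charge $z_\theta$ is a product of factors in $[0,1]$, with one audit per transition. An episode has $1/(1-\gamma)$ transitions on average. The computed charge $\hat z_\theta$ therefore satisfies $\mathbb E_n|\hat z_\theta-z_\theta|\le\zeta'$, where $\zeta'=4\zeta/(1-\gamma)$.

This adds at most $e\zeta'$ to the right side of (2), and at most $2\zeta'$ to that of (3). The final bound grows by at most $5H\zeta'/\eta$. The assumption on $\zeta$ says $5\zeta'\le c\eta^2$, so the increase is at most $Hc\eta\le H\sqrt{c\Lambda/N}$. ∎

### A.7. Proof of Theorem 4.2

Fix a round. Let $\rho_\theta$ be the audited occupancy of $\pi_\theta$ under its own audit, and put

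$$\bar\rho=\sum_\theta p_\theta\rho_\theta,\qquad f=\sum_\theta p_\theta\rho_\theta(\ell_\theta),\qquad J_n=\sum_\theta p_\theta J(\pi_\theta).$$

Then $\mathbb E_nz_\theta=\bar\rho(\phi_\theta\ell_\theta)$. Lemma 4.1 gives

$$\bar\rho\le\bar d,\qquad |\bar d-\bar\rho|=\frac{\gamma f}{1-\gamma},\qquad J_n\le\sum_\theta p_\theta\hat J_\theta+Hf .$$

Let $\kappa=2/(1-\gamma)$. Split the sum over $(\theta,x)$ that defines $f$ into three parts.

1. On $F=\{x:\bar d(x)>\kappa\bar\rho(x)\}$, we have $(\kappa-1)\bar\rho(F)\le|\bar d-\bar\rho|$. This part is at most $\bar\rho(F)\le\gamma f/(1+\gamma)\le f/2$.
2. Where $\eta w_\theta(x)>1$, use $\rho_\theta\le D_{\pi_\theta}\le c\nu$. At each $x$, such candidates have total $p$-mass at most $\eta$. This part is at most $c\eta$.
3. Elsewhere, $\rho_\theta\le w_\theta\bar d\le\kappa\bar\rho\,\phi_\theta/\eta$. This part is at most $(\kappa/\eta)\sum_\theta p_\theta\mathbb E_nz_\theta$.

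Since $\lambda H=\eta/(4\kappa)$, rearranging gives

$$\tfrac12\sum_\theta p_\theta\mathbb E_nz_\theta\ge\lambda H(f-2c\eta).$$

Put $t_\theta=\lambda\hat J_\theta+\frac12\mathbb E_nz_\theta$. Since $\mathbb E_nz_\theta\le\eta$, we have $t_\theta\in[0,5\eta/8]$. Thus $\mathbb E_ne^{-L_n(\theta)}\le e^{-t_\theta}\le1-t_\theta+\eta^2/4$, and

$$\mathbb E_nZ_n\le1-\lambda J_n+2c\eta\lambda H+\eta^2/4 .$$

Also $\bar\rho\,w_\theta\le d_\theta$, so $\log\mathbb E_ne^{L_n(\theta)}\le\lambda\hat J_\theta+2\eta\,d_\theta(\ell_\theta)$. The Fact now gives

$$J(\bar\pi)=\frac1N\sum_nJ_n\le\hat J_\theta+\frac{1}{(1-\gamma)^3}\Big(16\,d_\theta(\ell_\theta)+4c\eta+\frac{8\Lambda}{\eta N}\Big).$$

Apply (1), substitute $\eta$, and use $8\sqrt2<12$. ∎

## B. Proofs of the Lower Bounds

Each construction has two actions $\{0,1\}$ and two absorbing states, *good* and *bad*. The cost is $1$ at *bad* and $0$ elsewhere. States carry a tag $y\in[K]$, where $K$ is as large as we need given $N$.

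We draw the instance at random and treat the evaluation of $\hat\pi$ as one more rollout. An average lower bound then implies the same bound on some instance. For $\gamma\ge1/2$ and $\tau\le\gamma/(1-\gamma)$, we use $\gamma^{\tau+1}\ge\gamma^{1/(1-\gamma)}\ge1/4$.

### B.1. Proof of Theorem 3.1

The initial state is a uniform $y\in[K]$. Model $M_i$ sends action $i$ to *good* and the other action to *bad*. Policy $\pi_i$ always plays $i$.

Draw $i$ uniformly, and draw a uniform subset $Y\subset[K]$ of size $K/c$. The real system is $M_i$, except that on $Y$ both actions lead to *good*. Let $\nu$ spread mass $(1-\gamma)/c$ uniformly on $[K]\times\{i\}$, the same mass uniformly on $Y\times\{1-i\}$, and the rest uniformly on the four absorbing pairs.

Then $c^{\pi_i}_\nu\le c$ and $J(\pi_i)=0$. The model $M_i$ errs only on $Y\times\{1-i\}$, which gives the stated errors.

Every sample at an initial state has a uniform action and leads to *good*. As $K\to\infty$, the $N$ tags are within $o(1)$ in total variation of independent uniform tags, given $i$ and the actions. So the learner plays $1-i$ at the test state with probability at least $1/2-o(1)$. It reaches *bad* with probability at least $1/2-1/c-o(1)\ge1/3$. Reaching *bad* costs $\gamma/(1-\gamma)=\gamma cH\epsilon$. ∎

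### B.2. Proof of Theorem 6.1

*Construction.* Let $\tau=mk$. States are $(h,y,v)$ with level $0\le h\le\tau$ and $v\in\mathbb F_2^\tau$, and $\mu$ is uniform on level $0$. In the model, action $a$ at level $h<\tau$ adds $a$ to coordinate $h+1$ of $v$ and increases the level. Level $\tau$ leads to *good*. The class $\Pi$ consists of the $2^\tau$ fixed action sequences.

Let $\nu$ put half its mass uniformly on the absorbing pairs. The other half chooses $h$ with probability proportional to $\gamma^h$, and chooses $(y,v,a)$ uniformly.

Draw $a^*\in\mathbb F_2^\tau$ uniformly, and let $a^*_{\le h}$ be $a^*$ with its coordinates after $h$ set to zero. Let $E$ contain each pair $(y,v)$ independently with probability $1/m$. The real system follows the model with one exception. At a *checkpoint* $h\in\{k,2k,\dots,\tau\}$, it moves to *bad* if $(y,v+a^*_{\le h})\in E$.

*The comparator.* Let $\pi'$ play $a^*$. Its state distribution at each level is dominated by the uniform one, so $c^{\pi'}_\nu\le8$. It looks up its initial pair $(y,v)$ at every checkpoint, so it fails at the first checkpoint or never.

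Keep only instances in which $E$ has density at most $2/m$. Since $m\ge32$ and $m\ge1/(4k(1-\gamma))$, these satisfy

$$\epsilon(M,\pi')\le\frac{2(1-\gamma)}m\le\epsilon,\qquad J(\pi')\le\frac1{16(1-\gamma)} .$$

*The learner.* Between consecutive checkpoints, the point looked up changes by the difference between the actions played and the corresponding block of $a^*$. Different blocks occupy disjoint coordinates. So all points looked up are distinct, unless two rollouts share a tag or some rollout plays a whole block of $a^*$.

Until one of these events occurs, the experiment can be coupled with one in which each checkpoint fails independently with probability $1/m$. That experiment is independent of $a^*$. So a block is matched with probability at most $(N+1)m2^{-k}\le1/16$. For large $K$, a repeated tag or a density above $2/m$ has total probability at most $1/16$.

Hence, on some retained instance, the test rollout fails with probability at least $1-(1-1/m)^m-1/8\ge1/2$. Then $\mathbb EJ(\hat\pi)\ge1/(8(1-\gamma))$. The excess cost is at least $1/(16(1-\gamma))$, which equals the stated bound. ∎

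### B.3. Proof of Theorem 6.2

Use the states, model and policies of B.2. Draw $a^*$ and vectors $(v_y)_{y\in[K]}$ independently and uniformly from $\mathbb F_2^\tau$. Let $\mu$ be uniform on $\{(0,y,v_y)\}$. The real system follows the model, except that $(\tau,y,v)$ leads to *bad* when $v\ne v_y+a^*$. Define $\nu$ as in B.2, but with the level-$h$ state uniform on $\{(h,y,v_y+a^*_{\le h})\}$.

The policy $\pi'$ that plays $a^*$ has cost $0$, local error $0$ and $c^{\pi'}_\nu\le8$.

Until a tag repeats, each state sampled from $\mu$ or $\nu$ shows a uniform vector independent of $a^*$. Transitions from $\nu$ agree with the model. A rollout from $\mu$ leads to *bad* unless it plays exactly $a^*$. So the test rollout reaches *good* with probability at most $(N+1)2^{-\tau}+o(1)\le1/2$. Its expected cost is at least $1/(8(1-\gamma))$. ∎

### B.4. Proof of Theorem 6.3

*Construction.* A state at level $h\le k$ consists of keys $g_1,\dots,g_h\in\mathbb F_2^r$, a hash $b\in\mathbb F_2^r$ and a tag $y$. The start state has $b=0$ and no tag. At level $h<k$, action $a$ appends a fresh uniform key $g_{h+1}$ and replaces $b$ by $b+a\,g_{h+1}$.

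For $a^*\in\{0,1\}^k$, define the *syndrome* $\sigma=b+\sum_{j\le h}a^*_jg_j$. An action that agrees with $a^*$ preserves $\sigma$. A wrong action makes the next syndrome uniform.

In the model $M_{a^*}$, every new tag is uniform on $[K]$. Level $k$ leads to *good* if $\sigma=0$, and otherwise a fair coin chooses between *good* and *bad*.

The real system has a secret $a^*$ and a secret set $Y\subset[K]$ of density $2^{-r-1}$. Call a state *marked* if its tag is in $Y$. The start state is unmarked. The real system differs from $M_{a^*}$ as follows.

- A right action preserves whether the state is marked.
- After a wrong action, a fair coin decides the mark if the new syndrome is $0$. Otherwise the new state is unmarked.
- The new tag is uniform on $Y$ or on its complement, according to the mark.
- A marked state at level $k$ leads to *bad*.

Playing $a^*$ has cost $0$.

*Model error.* At an unmarked state below level $k$, the next state is marked with probability at most $2^{-r-1}$. So $\mathrm{TV}(T_x,M_x)\le2^{-r-1}+|Y|/K=2^{-r}$. At unmarked states of level $k$, the model is exact. Under any policy, the level-$h$ state is marked with probability at most $h2^{-r-1}$. The discounted error is therefore at most

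$$(1-\gamma)\big[k2^{-r}+k(k+1)2^{-r-2}\big]\le(1-\gamma)k^22^{-r}=\epsilon .$$

*Coverage.* Fix a level and condition on the keys, whose law does not depend on the policy. Every policy has $\sigma$ in their span. Under the uniform policy, $\sigma$ is uniform on the span, so each value has probability at least $2^{-r}$.

Among action sequences with $\sigma=0$, the prefix of $a^*$ is unmarked, and every other sequence is marked by a fair coin. If there is another such sequence, the others make up at least half of them. Hence every reachable combination of syndrome and mark has probability at least $2^{-r-2}$ under the uniform policy.

Given the mark, the tag has the same law under all policies. The action contributes a factor $2$, for a ratio of at most $2^{r+3}$. The uniform policy reaches each absorbing state with probability at least $1/4$, so the ratio there is at most $8$.

*The learner.* Draw $a^*$ uniformly. Generate the tags using a fixed set $Y_0$, and display them through a uniformly random permutation of $[K]$. Until an underlying tag repeats, each displayed tag is uniform among the unused labels, whatever the marks are. A repeat has probability at most $((N+1)k)^2/|Y|\le1/8$ for large $K$. Outside this event, we may replace the displayed tags by labels drawn independently of the marks.

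In that experiment, consider a rollout whose actions differ from $a^*$, and look at its last wrong action. If the syndrome after it is nonzero, it stays nonzero and the outcome is a fair coin. If the syndrome is zero, the outcome is decided by the mark drawn at that step. That mark is a fair coin independent of everything the learner has seen.

So the learner's view is independent of $a^*$ until it plays all of $a^*$. This happens with probability at most $(N+1)2^{-k}\le1/8$. The test rollout therefore reaches *bad* with probability at least $1/2-1/8-1/8=1/4$. Its expected cost is at least

$$\frac{\gamma^{k+1}}{4(1-\gamma)}\ge\frac1{16(1-\gamma)}=\frac{cH\epsilon}{128k^2}.\qquad∎$$
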